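\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Information Design with Framing: A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who cannot change her signaling scheme may still influence a receiver through framing, which sets his prior belief. D\"utting et al.\ (2025) proved that choosing the best prior admits no additive FPTAS unless $\mathrm{P}=\mathrm{NP}$, even when every prior can be induced. Their proof simulates a hard family of Bayesian Stackelberg games. We give a direct proof of about a page, which assumes only the NP-hardness of Independent Set. The receiver sees a noisy copy of a random vertex of a graph, and either guesses a vertex or hedges on an edge. The signals that he follows always form an independent set, and the sender's optimal utility is exactly $(1+\alpha)/(2n)$ for a graph with $n$ vertices and independence number $\alpha$. Combined with known inapproximability results, the same instance also rules out an additive PTAS. We add a short proof of the companion theorem, that the sender's utility is locally Lipschitz in the prior when she also designs the signals.
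\end{abstract}

\section{Introduction}

Information design asks how an informed \emph{sender} can steer the decision of a \emph{receiver}. In Bayesian persuasion \cite{KG}, her only instrument is the correlation between a signal and the state of the world. D\"utting, Hossain, Lin, Paes Leme, Ravindranath, Xu, and Zuo \cite{source} add a second instrument, \emph{framing}: a choice of wording that determines the receiver's prior before any signal arrives. Their main hardness result \cite[Theorem~1]{source} says that, for a fixed signaling scheme, optimizing the framing is intractable even if the sender can induce any prior she likes. This paper gives an elementary explanation of that fact.

As a running example, consider a shop that sells $n$ specialized jackets, exactly one of which suits a given customer. A fixed, noisy recommendation tool suggests one of them. For certain pairs of jackets, a third party makes a hybrid that serves either purpose almost as well. The shop does best when the customer buys the right specialized jacket, and earns only a small commission on a hybrid. It therefore wants its recommendations followed, and it uses advertising to shape the customer's prior about what he needs.

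Suppose jackets $s$ and $t$ have a hybrid. If the hybrid is good enough, the customer follows a recommendation of $s$ only if he considered $s$ more likely than $t$ to begin with. Likewise, he follows a recommendation of $t$ only if he considered $t$ more likely than $s$. No prior does both. The shop is thus looking for many jackets, no two of which share a hybrid. This is the Independent Set problem.

\subsection{Summary of Our Contributions}

\textbf{A Direct Hardness Proof:} Section~\ref{sec:framing} turns the example into a complete proof of the hardness theorem of \cite{source} (Theorem~\ref{thm:hard}). The instance has one numerical parameter, a uniform true prior, and a signaling scheme that does not depend on the edges of the graph. It meets all the regularity assumptions of the model as it stands, and the analysis holds under every tie-breaking rule. Since the sender's utility is an affine function of the size of an independent set, stronger lower bounds follow at once (Corollary~\ref{cor:strong}).

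\medskip\noindent
\textbf{A Direct Continuity Proof:} The authors of \cite{source} contrast this hardness with the joint design of framing and signaling, where the optimal utility is locally Lipschitz in the induced prior. Section~\ref{sec:joint} proves that result by a single reweighting of the signaling scheme (Theorem~\ref{thm:cont}). It is independent of Section~\ref{sec:framing}.

\subsection{Related Work}

\textbf{Hardness of framing.} The only earlier proof of Theorem~\ref{thm:hard} that we know is the original one \cite[Appendix~A.2]{source}. It starts from the Bayesian Stackelberg games that Conitzer and Sandholm \cite{CS} obtain from Independent Set, and represents each follower type by a signal. A receiver's utility cannot depend on the signal, so that proof enforces the dependence with auxiliary states, two dummy actions, and four penalty constants, whose interaction is controlled by three lemmas. It then maps solutions in both directions, extracts a gap from the reduction of \cite{CS}, and rescales the utilities. Our proof has no types to simulate and needs none of these steps. It does not reproduce the embedding of Stackelberg games, which belongs to the original argument but not to the statement of the theorem.

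\medskip\noindent
\textbf{Independent sets in commitment and persuasion.} Spreading probability uniformly over an independent set is the witness already used in \cite{CS}. Letchford, Conitzer, and Munagala \cite{LCM} and Gan et al.\ \cite{Gan} derive strong inapproximability for Stackelberg problems from Independent Set. Two reductions for other persuasion problems are especially close to ours. In persuasion with evidence, Hoefer, Manurangsi, and Psomas \cite{HMP} arrange for the accepted signals to form an independent set. In persuasion with few signals, Dughmi, Kempe, and Qiang \cite{DKQ} use a game on a hypergraph in which the receiver either guesses the state or hedges. We use both ideas. In those two papers the sender designs the signals under a given prior. Our contribution is an instance in which the signals are fixed and the prior alone selects the independent set.

\medskip\noindent
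\textbf{Sensitivity to the prior.} The continuity proof in \cite{source} follows Zu, Iyer, and Xu \cite{ZIX}; see also Li and Lin \cite{LL}. It perturbs the posteriors until recommendations are strictly optimal, and reveals the state with the leftover probability. We keep the second idea and replace the first by ordinary rejection sampling. Reweighting by the ratio of two priors is also basic to Alonso and C\^amara's treatment of heterogeneous priors \cite{AC}.

\section{Model: Persuasion with a Framed Prior}\label{sec:model}

\paragraph{Signaling.} We work in the model of \cite{source}. There are finite sets of states $\Omega$, actions $\A$, and signals $\Ss$. The state $\omega$ has distribution $\mu_0$, and a signaling scheme $\pi$ sends signal $s$ with probability $\pi(s|\omega)$. The sender (she) has utility $u(a,\omega)$ and the receiver (he) has utility $v(a,\omega)$. Three \emph{regularity assumptions} are imposed: $\mu_0$ has full support, utilities lie in $[0,1]$, and each action is the receiver's unique best response to some belief.

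\paragraph{Framing.} By choosing a framing, the sender selects the receiver's prior $\mu$ from a convex set $B\subseteq\Delta(\Omega)$. After signal $s$, the receiver's posterior expected utility from action $a$ is proportional to its \emph{score}
\[
  w_s(a) \;=\; \sum_{\omega\in\Omega}\mu(\omega)\,\pi(s|\omega)\,v(a,\omega),
\]
and he plays an action $a^*_{\mu,s}\in\argmax_{a\in\A} w_s(a)$. Ties favor the sender in \cite{source}; in Section~\ref{sec:framing} they may be broken by any rule. The sender evaluates the outcome under the true prior:
\begin{equation}\label{eq:U}
  U_\pi(\mu) \;=\; \sum_{s\in\Ss}\sum_{\omega\in\Omega}\mu_0(\omega)\,\pi(s|\omega)\,u(a^*_{\mu,s},\omega).
\end{equation}

\begin{definition}[Framing-only optimization]
An instance is a tuple $\I=(\mu_0,u,v,\pi)$ of rational tables, and its value is $\OPT=\max_{\mu\in B}U_\pi(\mu)$. An \emph{additive FPTAS} takes $\I$ and $\eps>0$ and outputs a prior $\mu\in B$ with $U_\pi(\mu)\ge\OPT-\eps$, in time polynomial in $1/\eps$ and the size of $\I$.
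\end{definition}

\section{Framing-Only Optimization}\label{sec:framing}

Write $\alpha(G)$ for the largest size of an independent set in a simple graph $G$. Computing $\alpha(G)$ is NP-hard \cite{Karp}, and this is the only outside fact used to prove the main theorem.

\subsection{Hardness in a Continuous Framing Space}

\begin{theorem}[NP-hardness; Theorem 1 of \cite{source}]\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, framing-only optimization has no additive FPTAS, even on instances that satisfy the regularity assumptions and have $B=\Delta(\Omega)$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ have $n\ge3$ vertices. Fix a rational $q\in(0,1/n)$ and put $p=1-(n-1)q$, so that
\[
  q<p<1-q .
\]
Let $\Omega=\Ss=V$, let $B=\Delta(V)$, and let $\mu_0$ be uniform. The signal is a noisy copy of the state: $\pi(s|\omega)=p$ if $s=\omega$, and $\pi(s|\omega)=q$ otherwise. The actions are $\A=V\cup E$, with the following utilities.
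\begin{center}
\begin{tabular}{lcc}
\toprule
Action $a$ & Receiver's $v(a,\omega)$ & Sender's $u(a,\omega)$\\
\midrule
guess a vertex $i$ & $\one[\omega=i]$ & $\one[\omega=i]$\\
hedge on an edge $e$ & $(1-q)\,\one[\omega\in e]$ & $q$\\
\bottomrule
\end{tabular}
\end{center}
A vertex is the unique best response to the point mass on it. An edge is the unique best response to the uniform belief on its endpoints, where it earns $1-q>1/2$ and other actions earn at most $1/2$. So the regularity assumptions hold. Under a prior $\mu$, the scores are
\[
  w_s(i)=\mu(i)\,\pi(s|i), \qquad w_s(\{i,j\})=(1-q)\big(w_s(i)+w_s(j)\big).
\]
Let $F(\mu)=\{s\in V: a^*_{\mu,s}=s\}$ be the set of signals that the receiver \emph{follows}.

\medskip\noindent
\emph{Step 1: The sender's utility counts the followed signals.}
In \eqref{eq:U}, a followed signal $s$ contributes $p/n$. If the receiver guesses another vertex, $s$ contributes $q/n$. If he hedges, it again contributes $q/n$, because $\sum_\omega\pi(s|\omega)=1$. As $p-q=1-nq$,
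\begin{equation}\label{eq:count}
  U_\pi(\mu)\;=\;q+(1-nq)\,\frac{|F(\mu)|}{n}.
\end{equation}

\noindent
\emph{Step 2: The followed signals form an independent set.}
Let $s\in F(\mu)$. Some vertex has a positive score and $w_s(s)=p\mu(s)$ is the highest score, so $\mu(s)>0$. For any neighbor $t$ of $s$, guessing $s$ is at least as good as hedging on $\{s,t\}$:
\[
  p\mu(s)\;\ge\;(1-q)\big(p\mu(s)+q\mu(t)\big),
  \qquad\text{hence}\qquad
  \mu(t)\;\le\;\frac{p}{1-q}\,\mu(s)\;<\;\mu(s).
\]
So $F(\mu)$ is contained in $L(\mu)=\{s:\mu(s)>\mu(t)\text{ for all neighbors $t$ of $s$}\}$. The set $L(\mu)$ is independent, since two neighbors cannot each be more likely than the other.

\medskip\noindent
\emph{Step 3: The signals in any independent set can all be followed.}
Let $\mu$ be uniform on an independent set $I$ of size $k\ge1$, and let $s\in I$. After signal $s$, guessing $s$ scores $p/k$. Any other vertex scores at most $q/k$. An edge has at most one endpoint in $I$, so it scores at most $(1-q)p/k$. Thus $s$ is the unique best response, and $I\subseteq F(\mu)$.

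\medskip
Steps 2 and 3 give $\max_\mu|F(\mu)|=\alpha(G)$. Now take $q=1/(2n)$. The instance can be built in polynomial time, and \eqref{eq:count} yields
\begin{equation}\label{eq:opt}
  U_\pi(\mu)=\frac{1+|F(\mu)|}{2n},
  \qquad
  \OPT=\frac{1+\alpha(G)}{2n}.
\end{equation}
An additive FPTAS with $\eps=1/(5n)$ would find, in polynomial time, a prior $\mu$ with $|F(\mu)|\ge\alpha(G)-2/5$. The independent set $L(\mu)\supseteq F(\mu)$, which can be read off from $\mu$, would then have size $\alpha(G)$. This implies $\mathrm{P}=\mathrm{NP}$.
\end{proof}

The conclusion also holds for algorithms that only estimate the value: by \eqref{eq:opt}, an estimate of $\OPT$ within $1/(5n)$ determines $\alpha(G)$ by rounding. Note also that every signal has positive probability under every prior, so the receiver's posterior is always well defined.

\subsection{The Effect of Framing and the Limits of Approximation}

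A small case shows how framing helps the sender in this instance.

\begin{example}[A path on three vertices]
Let $G$ have edges $\{1,2\}$ and $\{2,3\}$, with $q=1/6$ and $p=2/3$. Under the true uniform prior, following a signal scores $24/108$ and hedging on an incident edge scores $25/108$. No signal is followed, and the sender earns $1/6$. Under the framed prior $(1/2,0,1/2)$, a hedge covers no additional state that the receiver thinks possible. He follows signals $1$ and $3$, and the sender earns the optimum of $1/2$.
\end{example}

Identity \eqref{eq:count} holds for all priors, not only optimal ones. It therefore transfers hardness of approximation from Independent Set, giving bounds stronger than the one stated in \cite{source}. The calculation is in Appendix~\ref{app}.

\begin{corollary}[Stronger inapproximability]\label{cor:strong}
Suppose $\mathrm{P}\ne\mathrm{NP}$, and consider framing-only optimization with $B=\Delta(\Omega)$.
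\begin{itemize}
\item[(a)] There is a constant $\eps_0>0$ such that no polynomial-time algorithm always finds a prior with utility at least $\OPT-\eps_0$. In particular, there is no additive PTAS.
\item[(b)] For every fixed $\delta\in(0,1)$, no polynomial-time algorithm always finds a prior with utility at least $\OPT/|\Omega|^{1-\delta}$.
\end{itemize}
\end{corollary}

\section{Framing-Signaling Joint Optimization}\label{sec:joint}

Suppose now that the sender also chooses the signaling scheme. As in \cite{source}, her optimal utility $U^*(\mu)$ at the induced prior $\mu$ is the value of a linear program over schemes that recommend actions:
\begin{align}
  U^*(\mu)=\max_{\pi:\Omega\to\Delta(\A)}\ & \sum_{\omega\in\Omega}\sum_{a\in\A}\mu_0(\omega)\,\pi(a|\omega)\,u(a,\omega)\nonumber\\
  \text{s.t.}\quad & \sum_{\omega\in\Omega}\mu(\omega)\,\pi(a|\omega)\big[v(a,\omega)-v(a',\omega)\big]\ge0
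  \qquad\forall a,a'\in\A.\label{eq:obedience}
\end{align}
The obedience constraints \eqref{eq:obedience} depend on $\mu$ and $\pi$ only through the products $\mu(\omega)\pi(a|\omega)$. When the prior moves, the sender can therefore compensate by reweighting the scheme. This gives a short proof of \cite[Theorem~2]{source}, with a Lipschitz constant that does not depend on $v$.

\begin{theorem}[Continuity of the optimal utility]\label{thm:cont}
If the priors $\mu$ and $\mu'$ give every state probability at least $m>0$, then $|U^*(\mu)-U^*(\mu')|\le\|\mu-\mu'\|_1/m$. In particular, $U^*$ is locally Lipschitz in the interior of $\Delta(\Omega)$.
\end{theorem}

\begin{proof}
Put $\lambda=\min_\omega\mu'(\omega)/\mu(\omega)$ and $\lambda'=\min_\omega\mu(\omega)/\mu'(\omega)$. Both lie in $(0,1]$. Let $\pi$ be optimal for $\mu$, and let $\tau$ recommend in each state $\omega$ an action maximizing $v(\cdot,\omega)$. Define
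\[
  \pi'(a|\omega)=r(\omega)\,\pi(a|\omega)+\big(1-r(\omega)\big)\,\tau(a|\omega),
  \qquad\text{where}\quad
  r(\omega)=\lambda\,\frac{\mu(\omega)}{\mu'(\omega)}\in[\lambda\lambda',1].
\]
Then
\[
  \mu'(\omega)\,\pi'(a|\omega)=\lambda\,\mu(\omega)\,\pi(a|\omega)+\big(1-r(\omega)\big)\,\mu'(\omega)\,\tau(a|\omega).
\]
Multiply by $v(a,\omega)-v(a',\omega)$ and sum over $\omega$. The first part is nonnegative because $\pi$ is obedient for $\mu$, and the second is nonnegative term by term. So $\pi'$ is obedient for $\mu'$. Since $\pi'\ge\lambda\lambda'\pi$ entrywise and $u\ge0$, we get $U^*(\mu')\ge\lambda\lambda'\,U^*(\mu)$. Using $U^*(\mu)\le1$,
\[
  U^*(\mu)-U^*(\mu')\;\le\;1-\lambda\lambda'\;\le\;(1-\lambda)+(1-\lambda')
  \;\le\;\frac{2\|\mu-\mu'\|_\infty}{m}\;\le\;\frac{\|\mu-\mu'\|_1}{m},
\]
where the last step holds because the entries of $\mu-\mu'$ sum to zero. Exchanging $\mu$ and $\mu'$ completes the proof.
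\end{proof}

\section{Discussion}

The two proofs show where the settings differ. Under a fixed scheme, one prior has to serve all signals at once. Making one signal credible can discredit another, and these pairwise conflicts can form an arbitrary graph. When the scheme is also a design variable, it can absorb a small change in a full-support prior at little cost.

Our lower bounds, like that of \cite{source}, concern a receiver who best responds exactly. In our instance he can lose as little as $O(q)$ by hedging instead of following a signal, so the argument says nothing about receivers who tolerate a constant loss. It also leaves untouched the question, raised in \cite{source}, of the exact complexity of joint optimization.

\appendix
\section{Omitted Proof in Section \ref{sec:framing}}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
We use two published results, each under the assumption $\mathrm{P}\ne\mathrm{NP}$.
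\begin{itemize}
\item[(i)] There is a constant $\gamma>0$ such that no polynomial-time algorithm finds an independent set of size at least $(1-\gamma)\alpha(G)$ in every graph $G$ of maximum degree at most three \cite{AK}.
\item[(ii)] For every fixed $\eta>0$, no polynomial-time algorithm finds an independent set of size at least $\alpha(G)/n^{1-\eta}$ in every $n$-vertex graph $G$ \cite{Zuck}. (The result is stated there for cliques; pass to the complement graph.)
\end{itemize}

For (a), let $G$ have maximum degree at most three, so that $\alpha(G)\ge n/4$ by greedy selection. Take $q=1/(2n)$ and $\eps_0=\gamma/8$. If $U_\pi(\mu)\ge\OPT-\eps_0$, then Step~2 and \eqref{eq:opt} give
\[
  |L(\mu)|\;\ge\;|F(\mu)|\;\ge\;\alpha(G)-2n\eps_0\;\ge\;(1-\gamma)\,\alpha(G).
\]
Finding such a prior in polynomial time would contradict (i).

For (b), take $q=1/n^2$. By \eqref{eq:count},
\[
  n^2\,U_\pi(\mu)=1+(n-1)|F(\mu)|,
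  \qquad
  n^2\,\OPT=1+(n-1)\alpha(G).
\]
Suppose $U_\pi(\mu)\ge\OPT/n^{1-\delta}$. Let $I=L(\mu)$ if this set is nonempty, and let $I$ be a single vertex otherwise. Then $I$ is independent and $|I|\ge\max\{1,|F(\mu)|\}$, so
\[
  n|I|\;\ge\;1+(n-1)|F(\mu)|\;\ge\;\frac{1+(n-1)\alpha(G)}{n^{1-\delta}}\;\ge\;\frac{n\,\alpha(G)}{2n^{1-\delta}}.
\]
For $n\ge2^{2/\delta}$ this gives $|I|\ge\alpha(G)/n^{1-\delta/2}$, and smaller graphs can be solved by exhaustive search. Since $|\Omega|=n$, an algorithm as in (b) would contradict (ii) with $\eta=\delta/2$.
\end{proof}

\end{document}
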